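\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ind}{\operatorname{Ind}}

\title{Finding torsion in obstacle-free gridworlds\\ at every density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Burns and Tang attached to a multi-agent gridworld a cube complex which records how its agents braid, and asked whether its topology changes at some critical density. We study this complex for a square room with no obstacles. For every finite abelian group $A$ we find a constant $c$ such that, whenever $cL\le n\le L^2-c$, the group $A$ is a direct summand of an integral homology group of the complex of $n$ distinguishable agents in an $L\times L$ room. The same holds for identical agents if $A$ has odd order. At each fixed density strictly between $0$ and $1$, the number of copies of $A$ grows at least exponentially with the area. These are equally statements about configuration spaces of hard squares in a square. In contrast, the ordered configuration spaces of points in the plane and of hard squares in an infinite strip have no torsion at all. Our proof builds walls, gates and locks out of the agents themselves.
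\end{abstract}

\section{Introduction}\label{sec:intro}

The possible arrangements of a collection of moving bodies form a space, and the topology of that space describes how their motions can be coordinated. For points in the plane this topology is classical. The fundamental group is a braid group, and the homology is torsion-free when the points can be told apart \cite{Arnold}. Far less is known once the bodies take up room and must compete for it.

Gridworlds are a simple setting for this competition. Starting from the state complexes of Abrams, Ghrist and Peterson \cite{AG,GP}, Burns and Tang \cite{BT} filled in the \emph{dances}, in which one agent walks around a $2\times2$ block. They showed that, when there are only agents, the resulting complex can fail Gromov's Link Condition in just two ways. They expected it to be a classifying space for the braid group in a large room, and asked whether a topological transition takes place at a critical density.

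Our main contribution is to show that this short list of local defects coexists with unlimited global complexity. At any fixed density in $(0,1)$, every finite abelian group occurs in the homology of all sufficiently large square rooms of distinguishable agents. Every such group of odd order occurs for identical agents (Theorem \ref{thm:main}). The room is not designed to suit the group: the only parameters are its side length and the number of agents.

Our work belongs with a series of results on hard squares in a rectangle, whose configuration space has the same cubical model \cite{ABKMS}. Plachta \cite{Plachta} determined when this space has the homotopy type of its counterpart for points. Later work gave vanishing ranges \cite{ABKMS}, Betti number estimates \cite{AKM}, a stable range \cite{GKW}, and the first homology in the unordered case \cite{PWZ}. Complete calculations in the crowded regime have produced free groups, for instance for ordered squares in a strip \cite{AM} and for unordered squares with two empty cells \cite{AGG}. We know of no example in the literature of torsion for ordered hard squares. Torsion of every order was recently found in unordered configuration spaces of graphs \cite{An,Graphs}, where the graph may be chosen freely. Our difficulty is that an open room offers nothing to choose.

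\section{State complex of a square room}\label{sec:complex}

We reserve the word \emph{cell} for a square of the grid, and call two cells \emph{adjacent} if they share a side. A \emph{piece} is a cell, a domino, or a $2\times2$ \emph{block}. These represent an agent which stands still, moves, or dances.

\begin{definition}[Modified state complex \cite{BT}]
The cubes of $\mathcal S'(n,L)$ are the sets of $n$ disjoint pieces in an $L\times L$ room. Each domino contributes $1$ to the dimension and each block contributes $2$. The facets of a cube are obtained by replacing a domino or block with one of its halves. Using ordered $n$--tuples of pieces instead gives a covering space $\mathcal F(n,L)$.
\end{definition}

We speak of \emph{identical} agents for $\mathcal S'$ and \emph{named} agents for $\mathcal F$. The ordered configuration space of $n$ axis-parallel hard unit squares in an $L\times L$ square deformation retracts onto $\mathcal F(n,L)$, equivariantly under renaming \cite[Theorem 3.5]{ABKMS}. Hence $\mathcal S'(n,L)$ models the unordered space.

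A cell is \emph{free} in a cube if no piece covers it. The vertices are called \emph{states}, and their free cells are \emph{holes}. We often describe a move by saying where the hole goes. For a finite set of cells $R$, let $X_h(R)$ be the corresponding complex of $|R|-h$ agents in $R$, either named or identical.

All chains are cellular and integral. Chains on disjoint sets of cells have a cross product, subject to the usual sign rule. We \emph{pad} a chain by taking its product with stationary agents and holes elsewhere.

\section{Building walls out of agents}\label{sec:walls}

Let a hole circle around a block containing three agents, once if they are identical and three times if they are named. This is a $1$--cycle, already used in \cite{ABKMS}. It passes exactly once through the cube in which a chosen agent covers a chosen domino of the block. A domino can grow only if two adjacent cells beside it are free. So long as we look only at cubes with well separated free cells, such dominoes behave like walls. Every wall domino below therefore comes with a block containing it, and these blocks are disjoint.

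Put $(y_1,\dots,y_{10})=(1,2,3,4,5,5,4,3,2,1)$. Take the dominoes $\{2i-1,2i\}\times\{y_i\}$ with blocks extending upwards. Take also the dominoes $\{2i-1,2i\}\times\{-y_i\}$ and $\{21,22\}\times\{0\}$ with blocks extending downwards. The enclosed cells form a \emph{pocket}, shown in Figure \ref{fig:pocket}. Its \emph{mouth} is $(1,0)$, its \emph{gate} is $(0,0)$, and the two \emph{porches} of the gate are $(0,\pm1)$. The pocket contains a $7\times7$ square.

\begin{figure}[h]
\centering
\begin{minipage}{0.45\textwidth}
\begin{verbatim}
             ====
           ==....==
         ==........==
       ==............==
    o==................==
====g....................======
    o==................==
       ==............==
         ==........==
           ==....==
             ====
\end{verbatim}
\end{minipage}
\caption{Part of a wall, with one character per cell. Wall dominoes are marked \texttt{==}, the gate \texttt{g}, its porches \texttt{o}, and the pocket is dotted.}
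\label{fig:pocket}
\end{figure}

The \emph{wall} from $(0,0)$ to $(100,0)$ consists of this pattern, translated so that its gate is $(39,0)$, and further dominoes in row $0$. These are $\{1,2\},\dots,\{37,38\}$ with blocks extending upwards, and $\{62,63\},\dots,\{98,99\}$ with blocks extending downwards. We \emph{close} the wall by adding the domino $\{38,39\}\times\{-1\}$ with its block extending downwards. A closed wall is regarded as having no gate or pocket.

Rotating by a quarter turn about $(0,0)$ and translating by $100\Z^2$ gives a lattice of walls. Their blocks are disjoint, since they form a pinwheel at each junction. Each wall contains a line of cells, all gates or parts of dominoes, in which consecutive cells meet at least at a corner. The walls therefore separate the plane into \emph{chambers}. The following notion records which walls we leave open and how many mobile holes each chamber receives.

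\begin{definition}[Floor plan]
A \emph{floor plan} is a finite subgraph $H$ of the square lattice with a number $h_v\in\{0,1,3\}$ at each vertex, where $h_v=3$ only at vertices of degree three. A \emph{request} is a set $S$ of half-edges, no two on the same edge, whose subset $S_v$ at each vertex $v$ has size $h_v$ or $h_v-1$. The chain complex $N(H)$ has the requests as a basis, graded by size. Its differential is the simplicial one, with terms that are not requests omitted.
\end{definition}

Vertices will be chambers and edges will be gates. A request says which holes are in the act of entering which gates. At most one hole in each chamber is left idle, so the walls hold.

\begin{proposition}\label{prop:plans}
Every finite abelian group is a direct summand of $H_j(N(H))$ for some floor plan $H$ and some $j$.
\end{proposition}

The proof is in Appendix \ref{app:plans}.

\section{Any two of three}\label{sec:locks}

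The complex $N(H)$ ignores two events: a hole may finish entering a gate, and two holes may become idle in one chamber. To turn a cycle of $N(H)$ into a cycle of the state complex, we must cap off the faces where these events occur. We do this by multiplying with \emph{locks}, which are cycles that become boundaries once enough holes reach them. For named agents, a lock is the difference of two states related by a local permutation, an idea modelled on Davis's reflection trick \cite{Davis}. The three lemmas of this section are proved in Appendix \ref{app:locks}.

\begin{lemma}[One-hole lock]\label{lem:one}
Let $P$ be a pocket with gate $g$. Put $k=0$ for named agents and $k=2$ for identical agents. There are a cycle $z_P$ and a cocycle $\zeta_P$ on $X_k(P)$, of the same degree, such that
\begin{itemize}
\item $\zeta_P(z_P)=1$ for named agents and $\zeta_P(z_P)=2$ for identical agents;
\item each cube in the support of $\zeta_P$ has at most one free cell, which is not the mouth; and
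\item $z_P$, padded with a hole at $g$, is a boundary in $X_{k+1}(P\cup\{g\})$.
\end{itemize}
\end{lemma}

The second event is more delicate. Any two of a chamber's three holes must be able to open a lock. When all three are present, the three ways of opening it must also agree. Dances make this possible.

\begin{lemma}\label{lem:corner}
Let $B$ be a $2\times3$ room and $i$ one of its corners. Then $X_3(B)$ collapses onto the subcomplex in which $i$ is free.
\end{lemma}

This room exhibits the knight-move failure of the Link Condition found in \cite{BT}. Without its two dances the lemma would be false: for identical agents, the two complexes would have Euler characteristics $-3$ and $-1$.

Call the corners of $B$ $a,b,c,d$, and let $e$ be the neighbour of $d$ on a long side. Place a $7\times7$ square $W$ against that side, touching $B$ only along $d$ and $e$. Let $d',e'$ be their neighbours in $W$. We define a cycle $z_W$ on $W$ as follows.
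\begin{itemize}
\item For named agents, $W$ is full, and $z_W$ is a reference state minus the state with the agents at $d'$ and $e'$ swapped.
\item For identical agents, $W$ has one hole, and $z_W=x_s-x_t$. Here $s,t$ are blocks in the central $3\times3$ square of $W$ which share a domino, and $x_s$ takes the hole once anticlockwise around $s$.
\end{itemize}
Let $\lambda_0$ be a state of $B$ with holes at $a,b,c$.

\begin{lemma}[Two-hole lock]\label{lem:two}
There are chains $T,T_a,T_b,T_c$ on $B\cup W$, each with boundary $\lambda_0\times z_W$, such that $T_i$ leaves the cell $i$ free throughout and $T_i-T$ is a boundary.
\end{lemma}

\section{Torsion at every density}\label{sec:main}

\begin{theorem}\label{thm:main}
For every finite abelian group $A$ there is a constant $c$ with the following property. If $cL\le n\le L^2-c$, then for some positive integer
\[
\mu\ \ge\ 2^{\min\{n,\,L^2-n\}/10\,-\,L}
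\]
we have:
\begin{itemize}
\item $A^\mu$ is a direct summand of $H_j(\mathcal F(n,L);\Z)$ for some $j$; and
\item if $A$ has odd order, then $A^\mu$ is a direct summand of $H_j(\mathcal S'(n,L);\Z)$ for some $j$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. Walls give a chain map from the state complex to $N(H)$, and locks give one in the other direction. Up to signs, their composite is the identity for named agents and a power of $2$ for identical agents. All of this takes place in a crowded area of bounded size. To reach low densities, we show that two opposite corners of the room can be emptied until only a diagonal band of agents remains.

\section{Sharpness and applications}\label{sec:applications}

\begin{remark}
The range in Theorem \ref{thm:main} is best possible apart from the value of $c$. For $n\le L$, the complexes are homotopy equivalent to configuration spaces of points in the plane \cite{Plachta}. Their homology is then torsion-free for named agents \cite{Arnold}, and has no element of order $9$ for identical agents \cite{Vainshtein}. For $n\ge L^2-1$, they have dimension at most one.
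\end{remark}

Thus the classifying-space behaviour anticipated in \cite{BT} lasts up to $n=L$, and any prescribed odd torsion is present from a constant multiple of $L$ onwards. Both thresholds have density tending to zero. No density in $(0,1)$ separates the large rooms which carry a given group of odd order from those which do not.

Now fix $\rho\in(0,1)$, take $n=\lfloor\rho L^2\rfloor$, and apply the theorem to $A=\Z/p$. By the universal coefficient theorem, the total Betti number of $\mathcal F(n,L)$ in characteristic $p$ exceeds the rational one by at least $2^{\Omega(L^2)}$. The same holds for $\mathcal S'(n,L)$ when $p$ is odd. In particular, neither complex is homotopy equivalent to a wedge of spheres for large $L$, and every discrete Morse function has exponentially more critical cubes than the rational Betti numbers require. The integral homology basis which Alpert and Manin found for strips \cite{AM} can have no analogue for square rooms.

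\section{Conclusions and future directions}

Agents in an open room can serve as one another's obstacles, and we have used this to encode arbitrary finite abelian groups in the homology of their state complex. Knowing the local failures of the Link Condition therefore places no bound on the torsion which can occur.

Our result has several limitations. For identical agents it says nothing about $2$--primary torsion, because of the factor $2$ in Lemma \ref{lem:one}. The constant $c$ is large, and the degree $j$ depends on $A$, $n$ and $L$. We also do not rule out a positive critical density for other invariants, such as the growth rate of the Betti numbers. It would be interesting to find the smallest room with odd torsion for named agents, and to decide whether $cL$ can be replaced by $CL+c$ with $C$ independent of $A$.

\appendix

\section{Appendix}

\subsection{Mathematical background on independence complexes}\label{app:ind}

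The \emph{independence complex} $\Ind\Gamma$ of a graph $\Gamma$ has the independent sets of vertices as its simplices. It is contractible if $\Gamma$ has an isolated vertex. Engstr\"om's \emph{fold lemma} \cite[Lemma 4.4]{Barmak} states that if $u\ne v$ and every neighbour of $u$ is a neighbour of $v$, then deleting $v$ preserves the homotopy type. It implies the \emph{leaf rule}: if $v$ is adjacent to a leaf, then $\Ind\Gamma$ is homotopy equivalent to the suspension of the complex obtained by deleting $v$ and all its neighbours. In particular, paths with $4$ or $7$ vertices give contractible complexes, and the path with $5$ vertices gives a circle.

The next lemma combines Skwarski's theorem on planar graphs (see \cite[Section 7]{Barmak}) with subdivision moves of Csorba \cite{Csorba} and Barmak \cite{Barmak}. We include a proof, which removes crossings using a grid as in the work of Okura \cite{Okura}.

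\begin{lemma}\label{lem:planar}
For every finite simplicial complex $K$ there is a planar graph $\Gamma$ of maximum degree at most three such that $\Ind\Gamma$ has the reduced homology of $K$, up to a shift in degree.
\end{lemma}

\begin{proof}
Let $F$ be an induced subgraph of a graph $\Gamma$. For an independent set $\sigma$ outside $F$, let $F_\sigma$ be $F$ with the neighbours of $\sigma$ deleted. Suppose that $\Ind F$ has the homology of a sphere, and that each $\Ind F_\sigma$ either is acyclic or includes into $\Ind F$ by a homology isomorphism. The sets $\sigma$ of the second kind form a simplicial complex $K_F$. Filter the augmented chains of $\Ind\Gamma$ by $|\sigma|$. The first page of the spectral sequence is a single row, equal to the augmented chain complex of $K_F$. Hence $\Ind\Gamma$ has the shifted reduced homology of $K_F$.

This applies when $F$ is a path with three vertices, attached to the rest of $\Gamma$ only at its ends. Then $K_F$ consists of those $\sigma$ which are not adjacent to both ends. So, up to a shift, we may subdivide an edge with three new vertices. We may also replace two edges $vy,vy'$ by such a path, joining one end to $v$ and the other to $y$ and $y'$.

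Next let $F$ be the $3\times4$ grid graph, with rows $t_1,\dots,t_4$ and $m_1,\dots,m_4$ and $b_1,\dots,b_4$. We claim that deleting a set of corners gives a contractible complex if the set contains two opposite corners, and otherwise preserves the homotopy type, which is $S^2$. Up to symmetry there are three things to check.
\begin{itemize}
\item Suppose $t_4$ and $b_4$ are deleted. The leaf rule at $m_3$ leaves the path $t_2t_1m_1b_1b_2$, so we get $S^2$. If a further corner is deleted, it leaves an isolated vertex.
\item Suppose exactly $t_1$ and $b_4$ are deleted. Fold away $m_2$ using $b_1$, and $m_3$ using $t_4$. Two paths with four vertices remain, so the complex is contractible.
\item The link of $t_1$ is contractible if no corner, only $t_4$, or only $b_1$ has been deleted. Indeed, remove $t_1,t_2,m_1$. If $b_1$ is present, the leaf rule at $b_2$ and then at $m_4$ isolates $t_3$. Otherwise, folding away $m_3$ using $b_2$ leaves a path with seven vertices.
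\end{itemize}
Consequently, if each corner has one outside neighbour, this grid gives the same $K_F$ as two crossing paths with three vertices each.

Now start from a graph whose independence complex is the barycentric subdivision of $K$, and draw it in the plane with simple crossings. Subdivide until each crossing lies on its own pair of three-vertex paths, well apart from the others, and replace each pair by the grid. Finally, reduce degrees by applying the second path move to consecutive edges at a vertex.
\end{proof}

\subsection{Proof of Proposition \ref{prop:plans}}\label{app:plans}

\paragraph{Gadgets.}
A \emph{gadget} is a chain complex with a finite basis, each element of which is labelled by a set of gates that it \emph{uses}. The differential must send each basis element to a combination of elements whose labels are subsets of its own. We impose the same condition on maps and homotopies. Gadgets are thus bounded complexes over an additive category, and have the usual cones, shifts and exact triangles.

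The \emph{product} $E\boxtimes E'$ is the subcomplex of $E\otimes E'$ spanned by tensors of elements with disjoint labels, each labelled by the union. We may also \emph{erase} a gate from all labels. Both operations preserve homotopy equivalences and homotopy retracts.

A vertex $v$ of a floor plan gives a gadget whose basis consists of the sets of $h_v$ or $h_v-1$ incident half-edges, with each half-edge using its edge as a gate. The complex $N(H)$ is the product of these gadgets, with all gates erased. This makes sense for any graph, so we postpone the embedding in the lattice.

\paragraph{Wires.}
A \emph{wire} is a vertex of degree two with $h_v=1$. Fix a gate $g$ of a gadget $E$. Let $E_0$ be the part which does not use $g$, and let $\bar E$ be $E$ with $g$ erased. For a map $\varphi$ of gadgets not involving $g$, write $[\varphi]$ for its cone, with $g$ added to the labels of the source. Then $E=[\varphi]$ for a map $\varphi\colon E_1\to E_0$ with cone $\bar E$.

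Let $\theta E$ be obtained by attaching a wire at $g$, erasing $g$, and giving the name $g$ to the wire's other gate. If $f,f'$ are the near and far half-edges of the wire, then $\theta E$ is spanned by $E_0\otimes\{1,f,f'\}$ and $E_1[1]\otimes\{1,f'\}$. The subcomplex $E_0\otimes\{1,f\}$ is contractible, and the quotient is $[\bar E\to E_1[1]]$. Thus $\theta$ advances two steps along the exact triangle of $\varphi$. Up to shifts,
\begin{equation}\label{eq:wire}
\theta^2E\simeq[E_0\hookrightarrow\bar E],\qquad \theta^3E\simeq E.
\end{equation}
The second formula lets us subdivide an edge with three wires. By the first, joining $E$ to a gadget $R$ through two wires gives the cone of $E_0\boxtimes R_0\hookrightarrow\bar E\boxtimes\bar R$. This is equivalent to the quotient spanned by the tensors in which \emph{at least one} factor uses the gate.

\paragraph{Using three gates at once.}
Let $V$ be the gadget with two generators, labelled $\{p,q,c\}$ and $\emptyset$, the second being the boundary of the first. We obtain a shift of $V$ as a homotopy retract of a planar piece of floor plan.

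Take a vertex with $h_v=3$ and half-edges $a,b,c$. Take two vertices with $h_v=1$, having half-edges $x,m,p$ and $y,m',q$, where $m$ and $m'$ form an edge. Join $a$ to $x$ through two wires, and $b$ to $y$ through two wires. The result is a cycle of length seven with outward gates $p,q,c$.

Let $R$ be the product of the two one-hole vertices of degree three, with only the gates $p,q$ retained. Let $R_x$ and $R_y$ be its quotients spanned by the terms containing $x$ and $y$ respectively. Apply \eqref{eq:wire} at $a$ and at $b$. What remains is spanned by $abc\otimes R$, $ab\otimes R$, $bc\otimes R_x$ and $ac\otimes R_y$. Up to shift, it is the cone of the natural map
\[
R\longrightarrow R\oplus R_x\oplus R_y,
\]
where the source, $R_x$ and $R_y$ all use the gate $c$.

Cancelling $x$ and $y$ against the empty sets at their vertices shows that $R$ is equivalent to the span of the cycles
\[
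u=(m-x)(q-y),\qquad v=(p-x)(m'-y),\qquad w=(p-x)(q-y).
\]
Likewise $R_x$ is equivalent to the span of $r_0=-x(m'-y)$ and $r_q=-x(q-y)$, and $R_y$ to the span of $s_0=-(m-x)y$ and $s_p=-(p-x)y$. Writing $cu,cv,cw$ for the generators of the source, the cone becomes
\[
\partial(cu)=u+r_q+s_0,\qquad \partial(cv)=v+r_0+s_p,\qquad \partial(cw)=w+r_q+s_p.
\]

Let $G$ have generators $\kappa,\omega,r$, labelled $\{p,q,c\}$, $\{p,q\}$, $\{c\}$, with $\partial\kappa=\omega-r$. Map $G$ into the cone by
\[
\kappa\mapsto cw-cu-cv,\qquad \omega\mapsto w-u-v,\qquad r\mapsto r_0+s_0.
\]
Map back by $cw\mapsto\kappa$, $w\mapsto\omega$, $r_0\mapsto r$, $s_p\mapsto-r$, sending the other generators to zero. Both maps respect boundaries and labels, and their composite is the identity of $G$.

Finally, attach two wires at $c$. Here $G_0$ is spanned by $\omega$, and $\bar G$ is equivalent to the span of $r$ by a map taking $\omega$ to $r$. So \eqref{eq:wire} gives $\theta^2G\simeq V$ up to shift, as required.

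\paragraph{Conclusion.}
Choose $K$ with $H_1(K)=A$, and take $\Gamma$ from Lemma \ref{lem:planar}. Replace each vertex of $\Gamma$ by the piece above, identify gates along the edges of $\Gamma$, and end each spare gate at a new leaf with $h_v=0$. The product of the copies of $V$ is the augmented chain complex of $\Ind\Gamma$. A shift of that complex is therefore a homotopy retract of $N(H)$.

The graph $H$ is planar and has maximum degree at most three, so it can be drawn with its edges as internally disjoint lattice paths. Scale the drawing by $30$ and add two small detours to each edge, each adding $2$ to its length. All lengths are now $1$ modulo $3$. Declaring the new vertices to be wires gives a floor plan, and by \eqref{eq:wire} changes the homology only by a shift. \qed

\subsection{Proofs of Lemmas \ref{lem:one}--\ref{lem:two}}\label{app:locks}

\paragraph{Two relations for identical agents.}
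These are versions of the lasso relations for particles on graphs \cite{HKRS}; compare also \cite{PWZ}. Let $W$ be a $7\times7$ square. In its central $3\times3$ square take a block $s$ and a T--shaped tetromino $Y$ meeting $s$ in three cells. Let $r_s$ exchange two holes by moving both anticlockwise around $s$. Let $y$ exchange two holes anticlockwise within $Y$, using its third arm. We claim that
\begin{equation}\label{eq:lasso}
x_s\sim r_s-y\ \text{ in }X_2(W),\qquad r_s+y\sim0\ \text{ in }X_3(W).
\end{equation}
Each cycle is padded with holes where necessary. Their positions do not matter, since $W\setminus s$ and $W\setminus Y$ are connected.

Work in the pentomino $\Pi=s\cup Y$. The connected complex $X_2(\Pi)$ has $10$ vertices, $15$ edges and $4$ squares, and each square has an edge lying in no other. Hence its first homology is $\Z^2$. Interchanging agents and holes shows the same for $X_3(\Pi)$ with its single dance removed.

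A cycle in either complex has two integer invariants. The first is the total winding number of the holes around the centre of $s$. The second is the total angle, divided by $\pi$, swept by the lines joining pairs of holes. They take the values $(1,1)$ on $r_s$ and $(0,1)$ on $y$, so they determine the homology class. With two holes, $x_s$ has invariants $(1,0)$. With three, the suitably oriented boundary of the dance has invariants $(1,2)$. This proves \eqref{eq:lasso}.

\begin{proof}[Proof of Lemma \ref{lem:one}]
For named agents, fix a state $\lambda$ of $P$. Send a hole from $g$ to a block in $P$, once around that block, and back the way it came. The resulting state $\lambda'$ differs from $\lambda$ by a $3$--cycle. Take $z_P=\lambda-\lambda'$, and let $\zeta_P$ be the indicator of $\lambda$.

For identical agents, take $z_P=r_s+y$ inside a $7\times7$ square in $P$. A hole at $g$ can travel into that square while avoiding $\Pi$, so the third property follows from \eqref{eq:lasso}. The direction of the line through the two holes defines a map $X_2(P)\to\mathbb{RP}^1$. In the coordinates of Figure \ref{fig:pocket}, let $\zeta_P$ count signed passages through a fixed, nearly vertical direction of irrational slope. This is a cocycle, and $\zeta_P(z_P)=2$. Each edge of $X_2(P)$ has one free cell. If this is the mouth, then the moving hole stays at least one column to its right, so the edge has value zero.
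\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corner}]
Collapses lift to covering spaces, so we may take the agents to be identical. Number the rows $1,2,3$ and $4,5,6$, and let $i=3$. Write a cube covering $3$ with the piece containing $3$ first. We remove all such cubes by elementary collapses, in four rounds.
\begin{enumerate}
\item Where the other pieces cover both $2$ and $6$, remove in turn the pairs
\[
(3;25,6)<(3;1245,6),\qquad (3;2,56)<(3;12,56),\qquad (3;2,6)<(3;12,6).
\]
\item Where the other pieces $\xi$ cover $2$ but not $6$, remove the pairs $(3;\xi)<(36;\xi)$ in order of decreasing dimension.
\item Where the first piece is $36$, the cell $5$ is covered and $2$ is free, remove $(36;4,5)<(36;14,5)$ and then $(36;1,5)<(36;1,45)$.
\item The remaining cubes form pairs $(3;\xi)<(23;\xi)$ and $(36;\xi)<(2356;\xi)$. Remove these in order of decreasing dimension.
\end{enumerate}
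At each step, all other cofaces of the smaller cube have already been removed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:two}]
When padded with holes at $d$ and $e$, the cycle $z_W$ bounds a chain $C$ on $W\cup\{d,e\}$. For named agents, swap the two agents within the block $\{d,e,d',e'\}$. For identical agents, move the two holes to $d',e'$ and choose $Y$ meeting each of $s$ and $t$ in three cells. Then \eqref{eq:lasso} gives $x_s\sim-2y\sim x_t$ in $X_3(W)$.

Choose a path $\gamma$ in $X_3(B)$ from $\lambda_0$ to a state $\lambda_a$ with holes $d,e,a$. The four cells of $B\setminus\{d,e\}$ form a path. So for each $i\in\{a,b,c\}$ there are a state $\lambda_i$ with holes $d,e,i$ and a path $\delta_i$ from $\lambda_i$ to $\lambda_a$ which keeps $d,e$ free. By Lemma \ref{lem:corner}, $\gamma\delta_i^{-1}$ is homotopic, relative to its endpoints, to a path $\gamma_i$ which keeps $i$ free. Put
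\[
T=\lambda_a\times C-\gamma\times z_W,\qquad T_i=\lambda_i\times C-\gamma_i\times z_W,
\]
where a factor multiplying $C$ is restricted to $B\setminus\{d,e\}$. Both chains have boundary $\lambda_0\times z_W$. Moreover
\[
T-T_i=\partial(\delta_i\times C)-(\gamma-\gamma_i-\delta_i)\times z_W,
\]
which is a boundary.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We treat named and identical agents together. Take a floor plan $H$ for $A$ from Proposition \ref{prop:plans}, and put $h=L^2-n$.

\paragraph{Laying out the room.}
Surround the chamber of each vertex of $H$ with its four walls, and close those which do not correspond to edges of $H$. In the middle of each chamber make the following arrangements.
\begin{itemize}
\item If $h_v=1$, choose a \emph{home} cell for the hole, and a route from it through a porch to each gate of the chamber.
\item If $h_v=3$, place a copy of $B\cup W$. The homes are $a,b,c$. Choose disjoint routes from them through the porches to the three gates, otherwise avoiding $B\cup W$, and name the gates $a,b,c$ accordingly.
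\end{itemize}
All routes avoid the wall blocks. The disjoint routes exist because $a,b,c$ lie on the outer boundary of $B\cup W$ and can be matched with the gates in cyclic order.

We also take four extra pockets, with their gates and surrounding dominoes. Let $h_0$ be the number of holes needed so far: one for each wall block, $h_v$ for each chamber, and those in the cycles $z_P$ and $z_W$. It does not depend on $n$ or $L$.

Give the room coordinates $1\le x,y\le L$. We will empty the triangle $x+y\le k+1$, which has $t_k=k(k+1)/2$ cells, and a triangle of $t_{k'}$ cells in the opposite corner. Here $1\le k,k'\le L-c_0$, for a large constant $c_0$. Put the chambers in the middle of the diagonal band between the triangles, and two extra pockets near each end of the band. Join $(1,k+1)$, $(k+1,1)$ and the two corresponding cells of the opposite corner to the four extra gates. Use disjoint routes which follow the sides of the room until they are near these gates.

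At least $n$ cells lie outside the triangles. Among them we can find $n/4-O(L)$ disjoint \emph{spare} blocks, avoiding everything above and not adjacent to the triangles. For large $c$, this number is at least $n/5$.

The sums $t_k+t_{k'}$ run from $2$ to at least $L^2-2c_0L$, with gaps smaller than $L$. Put $m_0=\max\{0,\min\{n,h\}/10-L\}$. Since $c\le h\le L^2-cL$, for large $c$ we can write
\[
h=h_0+t_k+t_{k'}+m,\qquad m_0\le m<m_0+L,
\]
and then $2m\le n/5$. Fix $2m$ spare blocks and choose a set $J$ of $m$ of them. Give each block in $J$ one hole, and regard one of its dominoes as a wall domino. All $h$ holes are now accounted for.

\paragraph{A cycle for each empty corner.}
Write $e_i=(i,k+1-i)$, for $1\le i\le k$, for the cells on the long side of the first triangle. The \emph{staircase} consists of the $k$ vertical dominoes with lower cells $e_i$. For $0\le i\le k$, let agent $i$ be the one at $(i+1,k+1-i)$. We construct a cycle passing through the staircase.

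For $0<i<k$, agent $i$ can reach $(i,k-i)$ through either $e_{i+1}$ or $e_i$. Call these paths $p_i$ and $q_i$ respectively. They have a common boundary $z_i$, and the dance $Q_i$ between them satisfies $\partial Q_i=p_i-q_i$.

For the two end agents, let $z_0$ and $z_k$ be the padded locks of their extra pockets. Let $\alpha$ be the path taking the hole at $e_1$ through the cell of agent $0$ and along its route to the gate. Let $C$ bound the lock once the hole is there, as in Lemma \ref{lem:one}. Then
\begin{equation}\label{eq:open}
p_0=C-\alpha\times z_P
\end{equation}
has boundary $z_0$. Define $q_k$, with boundary $z_k$, in the same way from the hole at $e_k$ and agent $k$.

Put $U_0=p_0$ and $Z_0=z_0$. With $\epsilon_i=(-1)^{\deg U_{i-1}}$, define
\begin{align*}
Z_i&=Z_{i-1}\times q_i+\epsilon_i\,U_{i-1}\times z_i &&(1\le i\le k),\\
U_i&=U_{i-1}\times p_i+\epsilon_i\,Z_{i-1}\times Q_i &&(1\le i<k).
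\end{align*}
By induction $Z_i$ covers no $e_l$ with $l>i$, and $U_i$ covers none with $l>i+1$, so these products are defined. Also $\partial Z_i=0$ and $\partial U_i=Z_i$. The part of the cycle $Z_k$ in which all staircase dominoes are pieces comes from the first edges in $p_0\times\dots\times p_{k-1}\times z_k$. Up to sign, it is the staircase times the two locks. We make the same construction in the opposite corner.

\paragraph{The map to $N(H)$.}
Call the wall and staircase dominoes \emph{fixed}. Delete the fixed dominoes, the gates and the triangles from the room, and call the remaining connected components \emph{regions}. Each chamber and each pocket is a separate region, and the other regions contain no holes. The layout prescribes the number of agents in each region. For named agents, fix a reference arrangement, which also prescribes who is in each region, on each gate and on each fixed domino.

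For a request $S$ and a region $R$, let $R_S$ be $R$ without the porches corresponding to half-edges of $S$. Define a cocycle $\zeta_R$ on the complex of the prescribed agents in $R_S$ as follows.
\begin{itemize}
\item For a pocket, use Lemma \ref{lem:one}. For any other region without holes, use the indicator of the reference state.
\item For a chamber with $h_v=1$, use the constant function $1$ on states.
\item For a chamber with $h_v=3$ and identical agents, count the signed crossings by a moving hole of a fixed generic ray from the centre of $s$.
\item For a chamber with $h_v=3$ and named agents, use the parity invariant of the 15 puzzle \cite{JS}. Regard each removed porch as a hole named after its gate, and give the remaining name to the free cell, if there is one. A state is then a permutation of the reference arrangement of agents and holes. Give it value $1$ if this permutation has the same parity as the total grid distance of the three holes from their homes, and value $0$ otherwise. Each move changes both parities, so this is a cocycle.
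\end{itemize}
Every cube in the support of $\zeta_R$ has at most one free cell. Its value is unchanged if a free porch is removed by adding the corresponding half-edge to $S$.

Call a cube \emph{$S$--admissible} if it consists, with the prescribed agents, of the fixed dominoes, the gate--porch domino of each half-edge in $S$, a stationary agent on every other gate, and a cube $\xi_R$ in each $R_S$. Let the cochain $\pi_S$ take the value $\prod_R\zeta_R(\xi_R)$ on such a cube, and zero on all others. We orient the cube as a product, listing the gate--porch dominoes first.

Consider how a cube in the support of $\pi_S$ can be enlarged. Outside the triangles, no two free cells are adjacent. Free cells inside the triangles touch only one another and the lower (in the opposite corner, upper) halves of staircase dominoes. Hence no domino can grow into a block. There remain two possibilities.
\begin{itemize}
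\item An agent starts to move within a region. These contributions to $\delta\pi_S$ cancel, because $\zeta_R$ is a cocycle.
\item An agent on a gate starts to move into a free cell. That cell cannot be the mouth, so it is a porch. This adds one half-edge to $S$, giving a request $S'$, and preserves the value. Every cube in the support of $\pi_{S'}$ arises in this way exactly once.
\end{itemize}
Therefore $\delta\pi_S=\sum\pm\pi_{S'}$, summed over requests $S'$ containing $S$ and one more half-edge, with the simplicial signs. So $\pi(\xi)=\sum_S\pi_S(\xi)\,S$ is a chain map from the state complex to a shift of $N(H)$.

\paragraph{The map from $N(H)$.}
Start with the product of the following cycles, padded with stationary agents:
\begin{itemize}
\item the loop in each wall block, and the two corner cycles;
\item the lock $z_P$ at each edge of $H$;
\item the hole at its home in each chamber with $h_v=1$; and
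\item the cycle $\lambda_0\times z_W$ in each chamber with $h_v=3$.
\end{itemize}
For a half-edge from $v$ to a gate $g$, formula \eqref{eq:open} applied to its route gives a chain $\tau_{v,g}$. Its boundary is the product of $z_P$ with the hole at its home. Suppose $S$ is a set of half-edges on distinct edges, with $|S_v|\le h_v$ for all $v$. Then its chains $\tau_{v,g}$ lie on disjoint sets of cells, and we may substitute them for their boundaries in the product. With the usual signs, this defines a chain map on the simplicial chain complex of all such sets $S$.

This map must be corrected at vertices with $h_v=3$, where $N(H)$ discards the sets with $|S_v|\le1$. Let $\hat E_v$ be the gadget spanned by all subsets $\sigma\subseteq\{a,b,c\}$ and by additional generators $\hat\sigma$ for $|\sigma|\le1$. The generator $\hat\sigma$ has label $\sigma$ and boundary $\sigma-\widehat{\partial\sigma}$. The gadget of $v$ maps to $\hat E_v$ by the chain map
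\[
abc\mapsto abc,\qquad \sigma\mapsto\sigma-\widehat{\partial\sigma}\quad(|\sigma|=2).
\]

Represent $\hat\emptyset$ by the chain $T$ of Lemma \ref{lem:two}. Since $T_i$ leaves the home $i$ free, we can drop that cell from $T_i$ and form $\tau_{v,i}\times T_i$. This is a homology between the chain representing $\{i\}$ and the chain $T_i$, multiplied by the lock at gate $i$. As $T_i-T$ is a boundary, we obtain a chain representing $\widehat{\{i\}}$ with the required boundary. It lies in the chamber, away from the wall blocks, together with the single gate $i$ and its pocket.

Each generator is thus represented using only the gates in its label. Cross products therefore extend our chain map to the product of gadgets in which every three-hole vertex is replaced by $\hat E_v$. Composing gives a chain map $\iota$ from a shift of $N(H)$ to the state complex.

\paragraph{The composite.}
Consider a cube of $\iota(S')$ on which $\pi_S$ is non-zero. It contains all fixed dominoes. So each wall loop contributes its one distinguished edge, and each corner cycle contributes its staircase times two locks.

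No hatted generator contributes, since it has at most one gate--porch domino in a chamber which requires at least two. The part $C$ of a chain $\tau_{v,g}$ does not contribute, since it puts one agent too many in the chamber. In the part $\alpha\times z_P$, only the last edge of $\alpha$ contributes, since any other edge puts more dominoes in the chamber than the degree of its cocycle.

Hence $S=S'$. Each chamber cocycle then evaluates to $1$, and each pocket contributes $\zeta_P(z_P)$. If there are $r$ pockets, we obtain
\[
\pi\iota(S)=\pm S\ \text{ for named agents},\qquad \pi\iota(S)=\pm2^rS\ \text{ for identical agents}.
\]

Finally, let $J$ vary over its $\mu=\binom{2m}{m}\ge2^{m_0}$ choices. The degree shift is the same for all of them. If $J\ne J'$, then $\pi_J\iota_{J'}=0$, because some block of $J$ is filled with stationary agents throughout $\iota_{J'}$.

For named agents, it follows that the shifted homology of $N(H)^{\oplus\mu}$ is a direct summand of the homology of $\mathcal F(n,L)$. This proves the first assertion. For identical agents, the same holds after tensoring with $\Z[1/2]$. Doing so leaves the odd torsion subgroup unchanged, and that subgroup is a direct summand of the finitely generated integral homology. This proves the second assertion, on taking the larger of the two constants $c$ and the smaller of the two values of $\mu$. \qed

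\end{document}
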